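# How small can a formulation of the general Triangle inequalities be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the general Triangle inequalities for quadratically constrained quadratic programs in $n$ bounded variables. We ask whether auxiliary variables and conic constraints can replace this family of cubic size by a smaller system. A linear system that implies the McCormick and Triangle inequalities needs at least $2/5$ as many inequalities as they do, and this is attained when $n$ is a power of 4. With convex quadratic constraints of any dimension, $\Theta(n^3)$ constraints are still needed. With semidefinite constraints of size $d\le n^2$, the smallest number is $\Theta(n^3/d^{3/2})$. We then show that, up to logarithmic factors, allowing a violation saves nothing until it reaches a sharp threshold. On the unit box the threshold is $1/8$, the violation that Shor's relaxation already guarantees.

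## 1. Introduction

We study convex relaxations of the problem
$$
(P)\qquad \min\{f_0(x)\;:\;f_r(x)\le b_r\ \ (r=1,\dots,m),\quad \ell\le x\le u\},
$$
where the $f_r$ are quadratic, $n\ge3$, and $0\le \ell_i<u_i$ for $i\in\mathcal I=\{1,\dots,n\}$. The usual relaxations replace $x_ix_j$ by a variable $Y_{ij}$. They then impose the McCormick inequalities, and possibly Shor's constraint $Y\succeq xx^T$.

The Triangle inequalities of Padberg (1989) strengthen these relaxations. Lambert (2020) derived twelve *general Triangle inequalities* per triple of variables for arbitrary bounds, and reported much smaller branch-and-bound trees. Their number is the obstacle: her algorithm keeps at most $p$ inequalities, with $p$ set to 4% of the family. Charbonneau et al. (2026) group selected Triangle inequalities into box cones in order to process them faster.

Auxiliary variables often shrink a large family of inequalities. We therefore ask: **how small can a system of convex constraints be if it is valid on the box and implies these inequalities, exactly or approximately?** The system is allowed to be stronger than the inequalities it replaces.

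One such system is known. A single semidefinite constraint of size about $n^2/2$ implies all the Triangle inequalities (Anjos and Wolkowicz 2002). Shor's constraint has size only $n+1$, but it leaves violations of $1/8$, even with the McCormick inequalities (Anstreicher and Puges 2025, Table 1).

Lower bounds on formulations go back to Yannakakis (1991), whose method was extended to cones by Gouveia et al. (2013). For the whole Boolean quadric polytope, such bounds were proved for linear systems (Fiorini et al. 2015), for semidefinite blocks of fixed size (Fawzi and Parrilo 2013), and for general semidefinite systems (Lee et al. 2015). Kothari and Lin (2026) recently obtained exponential bounds for constraint satisfaction problems. The closest result is Theorem 1.8 of Lee et al. (2015), which for the Triangle inequalities gives a total matrix size $\Omega(\sqrt{n/\log n})$. No bound on the total matrix size can exceed $O(n^2)$ here, so such bounds cannot show that a cubic number of constraints is needed. To our knowledge, the question above has not been studied.

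Our results are organized as follows. In Section 2, we normalize the inequalities and assign an *order* $d$ to each convex constraint. In Section 3, we determine the smallest linear formulation. In Section 4, we prove that the orders always satisfy $\sum d^{3/2}=\Omega(n^3)$, and that this is tight for every block size. In Section 5, we extend this bound, up to logarithms, to every tolerance below a sharp threshold, to general variable bounds, and to any subset of the triples. Section 6 concludes.

## 2. The inequalities and their formulations

We set
$$
s_i=\frac{2x_i-\ell_i-u_i}{u_i-\ell_i},\qquad \lambda_i=\frac{\ell_i}{u_i-\ell_i},\qquad s_0=1,\qquad \chi_S=\prod_{a\in S}s_a .
$$
The vertices of the box are the points $s\in\{\pm1\}^n$, and $\mathbb E$ denotes the average over them. In a constraint, a quadratic function of $s$ stands for its linearization in $(x,Y)$.

For a triple $t=\{i,j,k\}\subseteq\{0,\dots,n\}$ and signs $\sigma\in\{\pm1\}^t$, we write $\xi_a=\sigma_as_a$ and define
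$$
\Delta_{t,\sigma}=\frac{1+\xi_i\xi_j+\xi_i\xi_k+\xi_j\xi_k}{4}=\prod_{a\in t}\frac{1+\xi_a}{2}+\prod_{a\in t}\frac{1-\xi_a}{2},
\qquad
M_{jk,\sigma}=\frac{(1+\xi_j)(1+\xi_k)}{4}.
\tag{1}
$$
At a vertex, $\Delta_{t,\sigma}$ equals 1 if $s_t=\pm\sigma$, and 0 otherwise. We identify $\sigma$ with $-\sigma$, so each triple carries four inequalities $\Delta_{t,\sigma}\ge0$. They are the off-diagonal *McCormick inequalities* when $0\in t$. We call them *Triangle inequalities* when $t\subseteq\mathcal I$. On the unit box they are Padberg's.

**Proposition 1.** *After division by $\prod_{a\in t}(u_a-\ell_a)$, the twelve general Triangle inequalities of a triple $t\subseteq\mathcal I$ are*
$$
\Delta_{t,\sigma}+\lambda_iM_{jk,\sigma}\ge0,\qquad i\in t,\quad \{j,k\}=t\setminus\{i\},\quad \sigma_i=1. \tag{2}
$$

*Proof.* Each one is obtained by choosing an index $i\in t$ and forming
$$
(u_i-x_i)\,\phi_j\phi_k+x_i\,\bar\phi_j\bar\phi_k\ge0,\qquad \{\phi_a,\bar\phi_a\}=\{u_a-x_a,\;x_a-\ell_a\}.
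$$
In Lambert's numbering, the three indices give types $\{1,4,6,10\}$, $\{2,5,8,11\}$ and $\{3,7,9,12\}$. Division by $u_a-\ell_a$ turns the bound factors into $(1\pm s_a)/2$, and $x_i$ into $(1+s_i)/2+\lambda_i$. We conclude by (1). $\square$

Thus the general Triangle inequalities follow from the McCormick and Triangle inequalities. They coincide with the latter when $\ell=0$.

We now define the constraints that we allow. Let $\mathcal J$ be a linear space of real symmetric matrices that contains $I$ and is closed under squaring. Let $\tau$ be the trace, normalized so that $\tau(I)=1$. Suppose that the spectral norm satisfies
$$
\|A\|\le d\,\tau(A)\qquad\text{for all }A\in\mathcal J\text{ with }A\succeq0. \tag{3}
$$
A constraint $L(w)\succeq0$, where $L$ is affine with values in $\mathcal J$, is then called a *block of order $d$*. This covers three cases.

- A linear inequality has order 1.
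- A semidefinite constraint of size $d$ has order $d$.
- A second-order cone constraint $\|a\|_2\le a_0$ of any dimension has order 2, and hence so has any convex quadratic constraint. Indeed, take traceless anticommuting symmetric matrices $\Gamma_r$ with $\Gamma_r^2=I$. Then $a_0I+\sum_r a_r\Gamma_r$ has eigenvalues $a_0\pm\|a\|_2$ and normalized trace $a_0$.

By polarization, $\mathcal J$ is closed under $(A,B)\mapsto AB+BA$. It therefore contains $ABA$ and every function of $A$, including its spectral projectors. Inverses are always taken on the range.

A *formulation* consists of affine equations and $K$ blocks, of orders $d_1,\dots,d_K$, in variables $w=(x,Y,y)$. We require that every $x$ in the box extend to a feasible point $(x,xx^T,y)$. The number of auxiliary variables $y$ is unrestricted. The following lemma adapts the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013).

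**Lemma 1.** *For every formulation there are positive semidefinite matrices $A_\beta(s)\in\mathcal J_\beta$ with the following property. If the formulation implies an affine inequality $f(x,Y)\ge0$, then there are $c\ge0$ and positive semidefinite $B_\beta\in\mathcal J_\beta$ such that, at every vertex $s$,*
$$
f(s)=c+\sum_{\beta=1}^K\tau\big(B_\beta A_\beta(s)\big). \tag{4}
$$

*Proof.* Choose a feasible point $w_s$ above each vertex. Let $\bar w$ be the average of these points and $\mathcal A$ their affine hull. Let $P_\beta$ project onto the range of $L_\beta(\bar w)$, and put $L'_\beta=L_\beta+I-P_\beta$.

For $w\in\mathcal A$, the range of $L_\beta(w)$ lies in that of $P_\beta$. So $L_\beta(w)\succeq0$ is equivalent to $L'_\beta(w)\succeq0$. Since $L'_\beta(\bar w)\succ0$, semidefinite duality gives $f=c+\sum_\beta\tau(B_\beta L'_\beta)$ on $\mathcal A$, with $c\ge0$ and $B_\beta\succeq0$. We take $A_\beta(s)=L'_\beta(w_s)$.

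Finally, replace $B_\beta$ by its orthogonal projection $B'$ onto $\mathcal J_\beta$. If $N\in\mathcal J_\beta$ is the projector onto the negative eigenspaces of $B'$, then $\tau(B'N)=\tau(B_\beta N)\ge0$. Hence $B'\succeq0$. $\square$

If $f$ vanishes at a vertex, every term of (4) vanishes there. In particular, $c=0$.

Our constructions all use moment variables $y_S$. For $|S|\le2$, $y_S$ is the linearization of $\chi_S$. For $|S|>2$, it is auxiliary. Given a function $\varphi$ of signs $\zeta_0,\dots,\zeta_n$, we form $\langle\varphi\rangle$ by writing $\varphi$ as a multilinear polynomial and replacing each monomial by the corresponding $y_S$.

If $\varphi$ has positive semidefinite values, the constraint $\langle\varphi\rangle\succeq0$ is valid on the box. Indeed, the choice $y_S=\chi_S(s)$ makes $\langle\varphi\rangle$ the mean of $\varphi$ under independent signs with means $s_a$.

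## 3. The smallest linear formulation

There are $4\binom{n+1}{3}$ off-diagonal McCormick and Triangle inequalities. Auxiliary variables can remove three fifths of them, and no more. The lower bound is a rectangle covering argument in the sense of Yannakakis (1991).

**Theorem 1.** *A linear formulation that implies all these inequalities has at least $\frac85\binom{n+1}{3}$ inequalities. This value is attained when $n$ is a power of 4. For general $n$, it is attained up to a factor $1+o(1)$.*

*Proof.* $\diamond$ We first prove the lower bound. Apply Lemma 1 to each $\Delta_{t,\sigma}$. All the factors are scalars. For a block $\beta$, let $\mathcal R$ be the set of pairs $(t,\sigma)$ with a positive multiplier, and let $\Omega=\{s:A_\beta(s)>0\}$. Then $\Delta_{t,\sigma}(s)=1$ on $\mathcal R\times\Omega$. These $K$ sets cover all the $2^n\binom{n+1}3$ entries where $\Delta_{t,\sigma}(s)=1$.

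Suppose that $\mathcal R\times\Omega$ is nonempty. Then each triple occurs at most once in $\mathcal R$. Let $v_1,\dots,v_q\ge3$ be the sizes of the connected components of the hypergraph formed by these triples. On each component, any two elements of $\Omega$ agree up to a global sign. Hence
$$
2^{-n}|\mathcal R||\Omega|\le\Big(\sum_a\binom{v_a}3\Big)\prod_a2^{1-v_a}\le q\,4^{1-q}\max_{v\ge3}\binom v32^{1-v}\le\frac58 ,
$$
the maximum being reached at $v=5$ and $v=6$. Thus $K\ge\frac85\binom{n+1}3$.

$\diamond$ We now give the construction. For a five-element set $W\subseteq\{0,\dots,n\}$, impose the 16 inequalities
$$
\big\langle\mathbf 1[\zeta_W=\pm\sigma]\big\rangle\ge0,\qquad \sigma\in\{\pm1\}^W/\pm .
$$
Each of the 40 inequalities carried by the triples of $W$ is a sum of four of these.

When $n=4^a$, the spherical Steiner system $S(3,5,4^a+1)$ covers each triple exactly once, using $\binom{n+1}3/10$ sets $W$ (Witt 1938). For general $n$, Rödl (1985) gives a cover with $(1+o(1))\binom{n+1}3/10$ sets. $\square$

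For $n=16$, the optimal formulation has 1088 inequalities instead of 2720.

## 4. Trading the number of blocks against their order

A conic constraint does not split into rectangles, so we need another argument. We show that a block of order $d$ acts on only $O(d)$ pairs of variables, in an average sense. These pairs span only $O(d^{3/2})$ triples, by the standard bound
$$
\text{a graph with } E \text{ edges has at most } (2E)^{3/2}/6 \text{ triangles.} \tag{5}
$$
This follows from $\operatorname{tr}Z^3\le(\operatorname{tr}Z^2)^{3/2}$, applied to the adjacency matrix $Z$. We also need the familiar bound on diagonal submatrices, in the following form.

**Lemma 2.** *Let $A_1,\dots,A_q,B_1,\dots,B_q$ be positive semidefinite elements of a space $\mathcal J$ satisfying (3). If $\tau(A_aB_b)>0$ exactly when $a=b$, then $q\le d$.*

*Proof.* Let $P_a$ project onto the range of $A_1+\dots+A_a$, with $P_0=0$. We have $B_aP_{a-1}=0$ and $B_aP_a\ne0$. So $P_a-P_{a-1}$ is a nonzero projector in $\mathcal J$, and its normalized trace is at least $1/d$. These traces sum to at most 1. $\square$

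**Theorem 2.**

(i) *Every formulation that implies all the Triangle inequalities satisfies*
$$
\sum_{\beta=1}^K d_\beta^{3/2}\ \ge\ \frac1{1500}\binom n3 .
$$

(ii) *For every integer $1\le d\le n^2$, some formulation with $O(n^3/d^{3/2})$ semidefinite constraints of size at most $d$ implies all the inequalities $\Delta_{t,\sigma}\ge0$, and hence (2).*

*Proof.* (i) Let $B_{\beta,t,\sigma}$ be the multipliers of $\Delta_{t,\sigma}$ in (4), and define
$$
H_\beta(s)=\{t:\ \tau(B_{\beta,t,s_t}A_\beta(s))>0\}.
$$
Since $\Delta_{t,s_t}(s)=1$, every triple belongs to some $H_\beta(s)$. It suffices to prove that $\mathbb E|H_\beta(s)|\le1500\,d_\beta^{3/2}$. We fix $\beta$ and omit it.

For a pair $e$, let $\Omega_e$ be the set of vertices $s$ such that $e$ lies in a triple of $H(s)$. Put $\alpha_e=2^{-n}|\Omega_e|$. For each $s\in\Omega_e$, fix an index $k(e,s)$ with $e\cup\{k(e,s)\}\in H(s)$. We claim that
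$$
\sum_e\alpha_e^{2/3}\le216\,d. \tag{6}
$$

$\diamond$ We first build a random diagonal submatrix. Place each index of $\mathcal I$ independently in a set $U$, in a set $R$, or in neither, each with probability $1/3$. Let $J=U\cup R$, and let $z$ be uniform in $\{\pm1\}^J$. Call a pair $e\subseteq U$ *good* if some $s^e\in\Omega_e$ satisfies both conditions below:

- $k(e,s^e)\in R$;
- $s^e_J$ is the vector $z$ with the two signs in $e$ reversed.

For a good pair, let $t_e=e\cup\{k(e,s^e)\}$ and let $\sigma_e$ be the restriction of $s^e$ to $t_e$. Then $\tau(B_{t_e,\sigma_e}A(s^e))>0$.

If $e'\ne e$ is also good, then $s^{e'}$ agrees with $s^e$ at $k(e,s^e)$ and differs from it on $e\setminus e'$. Hence $\Delta_{t_e,\sigma_e}(s^{e'})=0$, which forces $\tau(B_{t_e,\sigma_e}A(s^{e'}))=0$. By Lemma 2, there are at most $d$ good pairs.

$\diamond$ We next bound from below the probability that $e$ is good, assuming $\alpha_e>0$. Let $s$ be uniform in $\Omega_e$, and let $p_J(s)$ be the fraction of $\Omega_e$ that agrees with $s$ on $J$. The number of restrictions to $J$ of points of $\Omega_e$ with $k(e,s)\in R$ is at least $\mathbb E_s[\mathbf 1[k(e,s)\in R]/p_J(s)]$. Therefore
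$$
\Pr(e\text{ is good})\ \ge\ \mathbb E_{s,U,R}\,\frac{\mathbf 1[e\subseteq U,\ k(e,s)\in R]}{2^{|J|}p_J(s)} .
$$
For fixed $s$, the event in the numerator has probability $1/27$. Conditioning on it amounts to adding three indices to $J$, which multiplies $2^{|J|}p_J(s)$ by at most 8. By Jensen's inequality,
$$
\Pr(e\text{ is good})\ \ge\ \frac1{216}\,\mathbb E_{s,J}\frac1{2^{|J|}p_J(s)}\ \ge\ \frac1{216}\,2^{\,\mathbb E_J\mathrm H(s_J)-2n/3},
$$
where $\mathrm H$ is the entropy in bits.

Shearer's inequality (Chung et al. 1986) states that $\mathbb E_J\mathrm H(s_J)\ge\rho\,\mathrm H(s)$ whenever $J$ contains each index with probability $\rho$. Here $\rho=2/3$ and $\mathrm H(s)=n+\log_2\alpha_e$. So $e$ is good with probability at least $\alpha_e^{2/3}/216$. Summing over $e$ proves (6).

$\diamond$ Finally, (5), Minkowski's inequality and (6) give
$$
\mathbb E|H(s)|\le\frac16\,\mathbb E\Big(2\sum_e\mathbf 1_{\Omega_e}\Big)^{3/2}\le\frac16\Big(2\sum_e\alpha_e^{2/3}\Big)^{3/2}\le\frac{(432\,d)^{3/2}}6\le1500\,d^{3/2}.
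$$

(ii) For $d\le3$, we use the inequalities themselves. For $d\ge4$, we apply the idea of Anjos and Wolkowicz (2002) to subsets of the variables.

Let $q\le n+1$ be the largest integer with $1+\binom q2\le d$. Then $q\ge3$ and $q=\Theta(\sqrt d)$. Split $\{0,\dots,n\}$ into $O(n/q)$ groups of size at most $\lfloor q/3\rfloor$. For each union $W$ of three groups, let $v_W$ be the vector with entries $1$ and $\zeta_i\zeta_j$ for $i<j$ in $W$. Impose $\langle v_Wv_W^T\rangle\succeq0$.

Each triple $t$ lies in some $W$. As a function of signs, $\Delta_{t,\sigma}$ is a linear combination of the entries of $v_W$, and it equals its own square. Hence $\langle\Delta_{t,\sigma}\rangle\ge0$. $\square$

## 5. Enforcing the inequalities up to a tolerance

The previous lower bounds use the exact zeros of $\Delta_{t,\sigma}$. They do not cover approximate formulations, nor the weaker inequalities (2) with $\lambda_i>0$. We now treat both cases.

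A *test function* for a triple $t\subseteq\mathcal I$ is a function $\pi$ of $s_t\in\{\pm1\}^t$ such that $\mathbb E\pi=1$ and
$$
\mathbb E\big[\pi\,(1\pm s_a)\,q^2\big]\ge0\qquad\text{for all }a\in t\text{ and all affine functions }q\text{ of }s_t .
$$
For $\lambda\ge0$, we define the threshold
$$
\varepsilon^*(\lambda)=-\min_\pi\ \mathbb E\big[\pi\,(\Delta_{t,\sigma}+\lambda M_{jk,\sigma})\big].
$$
This is the value of a semidefinite program in eight variables. It does not depend on $n$, $t$ or $\sigma$. Below, $G=\sum_S\widehat G_S\chi_S$ denotes the Fourier expansion of a function on the vertices.

**Proposition 2.**

(i) *The Fourier coefficients of a test function lie in $[-1,1]$. Thus $|\pi|\le8$, and the minimum above is attained.*

(ii) *Let $\pi$ be a test function for $t$, let $e\subset t$ be a pair, and let $G$ take values in a Euclidean space. If $\widehat G_S=0$ for all $S\supseteq e$, then $\mathbb E[\pi|G|^2]\ge0$.*

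(iii) *We have $\frac1{8(1+\lambda)}\le\varepsilon^*(\lambda)\le\frac18$. In particular, $\varepsilon^*(0)=\frac18$.*

(iv) *Some formulation with $2n$ blocks of order $n$ implies every inequality (2) with right-hand side $-\varepsilon^*(\lambda_i)$.*

*Proof.* (i) For $a\in S\subseteq t$, we have
$$
1\pm\chi_S=\tfrac12(1+s_a)(1\pm\chi_{S\setminus a})+\tfrac12(1-s_a)(1\mp\chi_{S\setminus a}).
$$
On the vertices, each of $1\pm\chi_{S\setminus a}$ is the square of an affine function. Hence $1\pm\widehat\pi_S\ge0$.

(ii) Let $\{a\}=t\setminus e$, and fix the signs outside $t$. On each of the faces $s_a=\pm1$, every component of $G$ is affine. So $|G|^2$ is a sum of functions $(1\pm s_a)q^2$.

(iii) On the vertices, $\Delta_{t,\sigma}+\frac18=\frac18(\xi_i+\xi_j+\xi_k)^2$ and $M_{jk,\sigma}=\frac18(1+\xi_j)(1+\xi_k)^2$. This gives the upper bound. For the lower bound, let $\kappa=\frac1{2(1+\lambda)}$ and
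$$
\pi=1-\kappa\xi_i\xi_j-\kappa\xi_i\xi_k+(2\kappa^2-1)\xi_j\xi_k .
$$
On each face $s_a=\pm1$, this function takes the four values
$$
\pi_0=-2\kappa(1-\kappa),\qquad \pi_1=2\kappa(1+\kappa),\qquad \pi_2=\pi_3=2(1-\kappa^2),
$$
and $1/\pi_1+1/\pi_2+1/\pi_3=1/|\pi_0|$. The values of an affine function on the face satisfy $|q_0|\le|q_1|+|q_2|+|q_3|$. By the Cauchy–Schwarz inequality, $|\pi_0|q_0^2\le\sum_{b\ge1}\pi_bq_b^2$. So $\pi$ is a test function. Its objective value is $\frac12((1+\lambda)\kappa^2-\kappa)=-\frac1{8(1+\lambda)}$.

(iv) For $a\in\mathcal I$, let $v_a=(1,(\zeta_b)_{b\in\mathcal I\setminus a})$, and impose $\langle(1\pm\zeta_a)v_av_a^T\rangle\succeq0$. At a feasible point, $\pi=\sum_{S\subseteq t}y_S\chi_S$ satisfies $\mathbb E[\pi\varphi]=\langle\varphi\rangle$ for every function $\varphi$ of the signs in $t$. It is therefore a test function, and the claim follows. $\square$

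The next lemma bounds the contribution of one block. Its plan follows Lee et al. (2015): rescale the factorization, then use entropy to approximate it by a square of low degree. We obtain the approximation from the noise semigroup, through a matrix form of a classical inequality between Dirichlet forms (see Diaconis and Saloff-Coste 1996). The exponent $3/2$ comes from Proposition 2(ii), which forces a useful block to act on all three pairs of a triple.

**Lemma 3.** *Let $\mathcal T$ be a set of triples, with a test function $\pi_t$ for each. Let $A(s)$ and $B_t$ be positive semidefinite elements of a space $\mathcal J$ satisfying (3). Suppose that $g_t(s)=\tau(B_tA(s))\le1$ for all $t$ and $s$, and put $\mu_t=\mathbb Eg_t$. Then, for every $\delta\in(0,1]$,*
$$
-\sum_{t\in\mathcal T}\mathbb E[\pi_tg_t]\ \le\ 36\,\delta\sum_{t\in\mathcal T}\mu_t+2\,\delta^{-12}d^{3/2}\ln^3(2d).
$$

*Proof.* Triples with $\mu_t=0$ contribute nothing. Split the others into the classes $\mathcal T_a=\{t:2^{-a}<\mu_t\le2^{1-a}\}$ for $a\ge1$. Fix a nonempty class, and put
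$$
\mu=\sum_{t\in\mathcal T_a}\mu_t,\qquad h=\ln(2^ad).
$$

$\diamond$ *Rescaling.* Let $C=\sum_{t\in\mathcal T_a}B_t$. Replace $A$ by $C^{1/2}AC^{1/2}$, and $B_t$ by $C^{-1/2}B_tC^{-1/2}$ for $t\in\mathcal T_a$. The functions $g_t$ are unchanged, and now $\tau(A(s))=\sum_{t\in\mathcal T_a}g_t(s)$. Hence
$$
\sum_{t\in\mathcal T_a}B_t\preceq I,\qquad \mathbb E\,\tau(A)=\mu,\qquad \|A(s)\|\le d\,|\mathcal T_a|\le2^ad\mu . \tag{7}
$$

$\diamond$ *A square root of low degree.* Let $\bar A=\mathbb EA$, and define
$$
A_\theta=\sum_Se^{-\theta|S|}\widehat A_S\chi_S,\qquad \Phi(\theta)=\mathbb E\,\tau(A_\theta\ln A_\theta).
$$
For $\theta>0$, each $A_\theta(s)$ is an average of all the matrices $A(s')$ with positive weights. It is thus positive definite on the range of $\bar A$, where we take logarithms. So $\Phi$ is continuous for $\theta\ge0$ and differentiable for $\theta>0$.

By (7), $\Phi(0)\le\mu\ln(2^ad\mu)$. By Jensen's inequality, $\Phi(\delta)\ge\mu\ln\mu$. We can therefore fix $\theta\in(0,\delta)$ with $-\Phi'(\theta)\le\mu h/\delta$. Put $V=A_\theta^{1/2}$.

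Let a superscript $i$ denote reversal of $s_i$. Since $\frac{\partial}{\partial\theta}A_\theta=-\frac12\sum_i(A_\theta-A_\theta^i)$, we obtain
$$
-\Phi'(\theta)=\frac14\sum_i\mathbb E\,\tau\big((A_\theta-A_\theta^i)(\ln A_\theta-\ln A_\theta^i)\big)\ \ge\ \sum_i\mathbb E\,\tau\big((V-V^i)^2\big)=4\sum_S|S|\,\tau(\widehat V_S^2).
$$
To check the inequality, take spectral decompositions $A_\theta=\sum\alpha P_\alpha$ and $A^i_\theta=\sum\alpha'P'_{\alpha'}$. The two traces are the sums of $(\alpha-\alpha')(\ln\alpha-\ln\alpha')$ and of $(\sqrt\alpha-\sqrt{\alpha'})^2$, with the same weights $\tau(P_\alpha P'_{\alpha'})\ge0$. The first scalar is at least four times the second.

Together with Parseval's identity, this gives
$$
\sum_S|S|\,\tau(\widehat V_S^2)\le\frac{\mu h}{4\delta},\qquad \sum_S\widehat V_S^2=\bar A. \tag{8}
$$

$\diamond$ *Triples with three heavy pairs.* Put $D=h/(4\delta^3)$, and define the following elements of $\mathcal J$:
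$$
N=\sum_{|S|>D}\widehat V_S^2,\qquad Q_e=\sum_{S\supseteq e,\ |S|\le D}\widehat V_S^2\quad\text{for each pair }e.
$$
By (8), $\tau(N)\le\delta^2\mu$ and $\sum_eQ_e\preceq\frac12D^2\bar A$.

Call $e$ *heavy* if $Q_e\not\preceq\delta^2\bar A$. In that case $\bar A^{-1/2}Q_e\bar A^{-1/2}$ has norm above $\delta^2$, so by (3) its normalized trace exceeds $\delta^2/d$. These traces sum to at most $D^2/2$. There are thus at most $dD^2/(2\delta^2)$ heavy pairs.

By (5), at most $d^{3/2}h^3/(384\,\delta^{12})$ triples have three heavy pairs. Each such triple of $\mathcal T_a$ satisfies $-\mathbb E[\pi_tg_t]\le8\mu_t\le2^{4-a}$.

$\diamond$ *The other triples.* Suppose that $t\in\mathcal T_a$ contains a pair $e$ that is not heavy. Put $F=B_t^{1/2}V$, with the norm $|F|^2=\tau(F^TF)$. Then $|F|^2=\tau(B_tA_\theta)$ and $\mathbb E|F|^2=\mu_t$.

Write $F=F'+G$, where $F'$ collects the Fourier terms with $S\supseteq e$. We have $\mathbb E|G|^2\le\mu_t$ and
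$$
\mathbb E|F'|^2\le\tau(B_tQ_e)+\tau(B_tN)\le\delta^2\mu_t+\tau(B_tN).
$$
By Proposition 2(ii), the bound $|\pi_t|\le8$ and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
-\mathbb E[\pi_t|F|^2]&\le\mathbb E\big[\pi_t(|G|^2-|F|^2)\big]\le16\sqrt{\mu_t\,\mathbb E|F'|^2}\\
&\le8\delta\mu_t+\frac8\delta\,\mathbb E|F'|^2\le16\,\delta\mu_t+\frac8\delta\,\tau(B_tN).
\end{aligned}
$$
It remains to remove the noise. The Fourier coefficients of $|F|^2$ are those of $g_t$ multiplied by $e^{-\theta|S|}$, and those of $g_t$ are bounded by $\mu_t$. By Proposition 2(i),
$$
\big|\mathbb E[\pi_t(g_t-|F|^2)]\big|\le\theta\mu_t\sum_{S\subseteq t}|S|\le12\,\delta\mu_t .
$$
By (7), these triples contribute at most $28\,\delta\mu+\frac8\delta\tau(N)\le36\,\delta\mu$ in total.

$\diamond$ We finally sum over $a$, using $h\le a\ln(2d)$ and $\frac1{384}\sum_{a\ge1}2^{4-a}a^3=\frac{13}{12}<2$. $\square$

**Theorem 3.** *Let $\eta>0$ and $\Lambda=\max_i\lambda_i$. Suppose that, for each triple $t$ of a set $\mathcal T$, a formulation implies at least one of the inequalities (2) with right-hand side $-\varepsilon^*(\lambda_i)+\eta$. Then*
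$$
\sum_\beta d_\beta^{3/2}\ln^3(2d_\beta)\ \ge\ \Big(\frac{\eta}{38(2+\Lambda)}\Big)^{13}\,|\mathcal T| .
$$
*Shor's constraint and the McCormick inequalities may be omitted from the sum.*

*Proof.* We may assume $\mathcal T\ne\emptyset$. Then $\eta\le1/8$, since (2) is tight at some vertex. Put $\delta=\eta/(38(2+\Lambda))$, and write the inequality implied for $t$ as
$$
f_t=\frac{\Delta_{t,\sigma}+\lambda_iM_{jk,\sigma}+\varepsilon^*(\lambda_i)-\eta}{2+\Lambda}\ge0 .
$$
We have $f_t\le1$ at every vertex. An optimal test function $\pi_t$ gives $\mathbb E[\pi_tf_t]=-38\delta$.

By Lemma 1, $f_t=c_t+\sum_\beta g_{\beta,t}$ with nonnegative terms. Hence $\sum_\beta g_{\beta,t}\le1$ and
$$
-\sum_\beta\mathbb E[\pi_tg_{\beta,t}]\ge38\delta. \tag{9}
$$
For Shor's constraint, $g_{\beta,t}$ is a sum of squares of affine functions. For a McCormick inequality, it is the square of a function of at most two signs. In both cases, Proposition 2(ii) gives $\mathbb E[\pi_tg_{\beta,t}]\ge0$. So (9) still holds without these blocks.

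We sum (9) over $t$ and apply Lemma 3 to each remaining block:
$$
38\,\delta|\mathcal T|\le36\,\delta|\mathcal T|+2\delta^{-12}\sum_\beta d_\beta^{3/2}\ln^3(2d_\beta).\qquad\square
$$

This shows that $\varepsilon^*$ is the exact point at which the cost changes.

**Corollary 1.** *Fix $\lambda\ge0$ and $\varepsilon\ge0$, and consider boxes with $\lambda_i=\lambda$ for all $i$. Let $\omega(n)$ be the least value of $\sum_\beta d_\beta^{3/2}$ over the formulations that imply all the inequalities (2) with right-hand side $-\varepsilon$.*

(i) *If $\varepsilon\ge\varepsilon^*(\lambda)$, then $\omega(n)=O(n^{5/2})$. If also $\lambda=0$, then $\omega(n)=O(n^{3/2})$.*

(ii) *If $\varepsilon<\varepsilon^*(\lambda)$, then $\omega(n)=\Omega(n^3/\ln^3n)$ and $\omega(n)=O(n^3)$.*

*Proof.* (i) The first bound is Proposition 2(iv). For $\lambda=0$, Shor's constraint and the $n$ linearized inequalities $s_a^2\le1$ suffice, because
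$$
8\Delta_{t,\sigma}+1=(\xi_i+\xi_j+\xi_k)^2+\sum_{a\in t}(1-s_a^2).
$$

(ii) If some $d_\beta$ exceeds $n^2$, the lower bound is immediate. Otherwise $\ln(2d_\beta)=O(\ln n)$ for all $\beta$, and Theorem 3 applies. The inequalities (2) themselves give the upper bound. $\square$

Theorem 3 also bears on the budget $p$ of Lambert's algorithm. Add $p$ linear or convex quadratic constraints to Shor's constraint and the McCormick inequalities, with any number of auxiliary variables. For fixed $\eta$ and $\Lambda$, at most $O(p)$ triples then have an inequality whose worst violation is at most $\varepsilon^*-\eta$. Selecting $p$ of the inequalities already achieves this on $\min\{p,\binom n3\}$ triples. By this measure, plain selection is optimal up to a constant factor.

## 6. Conclusion

We have determined how far the McCormick and Triangle inequalities can be compressed. The table gives the results on the unit box.

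| Quantity minimized | Exact formulation | Fixed tolerance $\varepsilon<1/8$ |
|---|---|---|
| Number of linear inequalities | $(\frac4{15}+o(1))\,n^3$ | $\Theta(n^3)$ |
| Number of convex quadratic constraints | $\Theta(n^3)$ | $\Theta(n^3)$ |
| Number of semidefinite constraints of size $d\le n^2$ | $\Theta(n^3/d^{3/2})$ | the same, within a factor $O(\ln^3 2d)$ |
| Size of a single semidefinite constraint | $\Theta(n^2)$ | the same, within a factor $O(\ln^2n)$ |

At tolerance $1/8$, a single matrix of linear size is enough.

The lower bounds concern systems that are valid on the whole box. They do not prevent a few well-chosen inequalities from being effective for one given objective. The constants in Theorems 2 and 3 are small, and we make no claim about running times. We do not know whether the logarithmic factor in Theorem 3 is necessary.
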